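\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rrk}{\operatorname{rank}_{\mathrm{rat}}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[Sum of Squares Bases with Denominators]{No Small Fixed Sum of Squares Basis Refutes\\ Random Partition Instances, Even with a Denominator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An instance $a$ of the partition problem is infeasible exactly when an associated quartic $p_a$ is bounded below by some $\epsilon>0$. We study refutations that write $p_a-\epsilon$ as a quotient of two sums of squares of polynomials from a linear space. The space is fixed in advance and may contain polynomials of any degree. The numerator, the denominator and $\epsilon$ may depend on the instance. We prove that there is a constant $c>0$ such that, for large $N$ and every $B\geq 2$, a space of dimension at most $2^{cN}$ refutes at most a $2^{-cN}$ fraction of the instances in $\{1,\ldots,B\}^N$. About half of these instances have an odd sum, and dimension $2^{2N}$ suffices to refute every infeasible one. The same lower bound holds for semidefinite relaxations of the cut polytope. Both results follow from an exponential lower bound for a version of positive semidefinite rank that allows entrywise division. This quantity is polynomial for the odd-set inequalities of the matching polytope, and we show that it is exponential for the cut polytope.
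\end{abstract}

\maketitle

\section{Introduction}

Sum of squares (SOS) optimization~\cite{Las,Par} turns questions about nonnegativity of polynomials into semidefinite programs (SDPs). One picks a vector $v(x)$ of polynomials, called a basis, and searches for a positive semidefinite matrix $Q$ with
$$p(x)=v(x)^TQv(x).$$
The cost of this search is governed by the length of $v$. If the search fails, one can introduce a denominator and look instead for positive semidefinite matrices $Q,Q'$ with
\begin{equation}\label{eq:artin}
\big(v(x)^TQv(x)\big)\,p(x)=v(x)^TQ'v(x),\qquad v^TQv\not\equiv 0.
\end{equation}
This is again an SDP. By Artin's theorem~\cite{Artin}, it succeeds on any nonnegative $p$ once $v$ contains all monomials of sufficiently high degree. Monomial bases grow quickly, however, and it is natural to hope that a well-chosen basis would do the same work at a lower cost.

Ahmadi and Hall~\cite{AH} explored the choice of basis as a way to replace SDPs by linear and second order cone programs. One of their test cases was the partition problem: given positive integers $a_1,\ldots,a_N$, is there an $x\in\{\pm1\}^N$ with $a^Tx=0$? The answer is no exactly when
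\begin{equation}\label{eq:pa}
p_a(x):=\sum_{i=1}^N(x_i^2-1)^2+(a^Tx)^2
\end{equation}
is bounded below by some $\epsilon>0$. They drew random instances with an odd sum, all of which are infeasible, and found that the SOS relaxation often fails to refute them. They asked which instances behave this way, and whether the power of $1+\sum_ix_i^2$ needed as a denominator for the all-ones instance must grow with $N$.

In the monomial basis, the obstruction is a known one. Refuting the all-ones instance takes degree linear in $N$~\cite{Gri,Lau}, and Blekherman, Gouveia and Pfeiffer~\cite{BGP} proved linear degree bounds for certificates on the hypercube with denominators. But a degree bound says little about other bases, as a small example shows. For $a=(1,1,1,1,1)$, the $21$ monomials of degree at most two give no refutation~\cite{AH}. Now let $g$ be a univariate polynomial with $g(\pm1)=0$, $g(\pm3)=\sqrt8$ and $g(\pm5)=\sqrt{24}$. Then
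$$(x_1+\cdots+x_5)^2-1=g(x_1+\cdots+x_5)^2\qquad\text{on }\{\pm1\}^5,$$
so on the hypercube a basis with one element is enough. The same trick works for any single infeasible instance. The real question is therefore whether one small basis can serve many instances.

We show that it cannot. For large $N$ and any $B\geq2$, a fixed basis of at most $2^{cN}$ polynomials gives a certificate (\ref{eq:artin}) for $p_a-\epsilon$ on at most a $2^{-cN}$ fraction of $a\in\{1,\ldots,B\}^N$ (Theorem~\ref{thm:main}). Here $c>0$ is an absolute constant. Degrees and coefficients are unrestricted, and each instance may use its own $Q$, $Q'$ and $\epsilon>0$.

The closest earlier results are lower bounds on positive semidefinite rank, which measures the size of SDP extended formulations~\cite{GPT}. Lee, Raghavendra and Steurer~\cite{LRS} obtained superpolynomial bounds from Grigoriev's knapsack functional, which we also use. Exponential or nearly exponential bounds have recently been proved for constraint satisfaction by Kothari and Lin~\cite{KL}, for matching in~\cite{OAI}, and for stable set, knapsack and other problems by Pelleriti and Pokutta~\cite{PP}. Our setting differs from theirs in three ways.

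First, we allow a denominator. The instance then enters the constraint matrix of the SDP, so we are no longer dealing with an extended formulation. This makes an exponential difference: the lower bound for matching disappears once division is allowed (Section~\ref{sec:cuts}). To our knowledge, no superpolynomial lower bound was known for positive semidefinite rank with division.

Second, our instances are uniformly random, with weights of any bit size. When $B$ is large they have no repeated weights and no short additive relations. For linear programs, average-case lower bounds were given by Brown-Cohen and Raghavendra~\cite{BCR} in the setting of constraint satisfaction.

Third, the bounds in~\cite{LRS,KL,OAI,PP} rely on a quantitative margin, whereas a refutation needs only some $\epsilon>0$. This cannot be avoided for random instances, since for large $B$ the minimum of $|a^Tx|$ is typically exponentially small relative to $B$~\cite{KKLO}. The regime of arbitrarily small margins was singled out, for linear programs, by Hrube\v{s}~\cite{Hru} and by de Oliveira Oliveira and Pudl\'ak~\cite{OP}.

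\subsection{Organization of this paper}
Section~\ref{sec:prelims} defines rational psd rank and reviews Grigoriev's functional. Section~\ref{sec:core} contains the main argument, which bounds the rational psd rank of a structured family of matrices. Its tools are developed in Subsections~\ref{subsec:avg} and~\ref{subsec:restr}, and combined in Subsection~\ref{subsec:proof}. Section~\ref{sec:cuts} compares matchings with cuts. Section~\ref{sec:partition} derives the results on random partition instances. It also gives an upper bound of the same exponential order and determines the exact power needed for the all-ones instance (Subsection~\ref{subsec:upper}).

\section{Preliminaries}\label{sec:prelims}

We write $[k]=\{1,\ldots,k\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. We abbreviate positive semidefinite as psd and sum of squares as sos. A function on $\{\pm1\}^m$ is identified with its multilinear expansion $p(y)=\sum_{T\subseteq[m]}p_Ty^T$, where $y^T=\prod_{j\in T}y_j$. Its degree is the degree of this expansion, and $\|p\|^2:=\sum_T|p_T|^2$. The coefficients may be vectors or matrices. Note that $|p(y)|\leq2^{m/2}\|p\|$. Throughout, $\ell(y):=y_1+\cdots+y_m$.

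\subsection{Bases, denominators and psd rank}

\begin{definition}\label{def:refute}
Let $V$ be a linear space of real polynomials in $N$ variables. A partition instance $a$ is \emph{refutable in $V$} if
$$q\cdot(p_a-\epsilon)=q'$$
for some $\epsilon>0$ and some sums of squares $q,q'$ of elements of $V$, with $q\not\equiv0$.
\end{definition}

Such an identity gives $p_a\geq\epsilon$ on a dense set, hence everywhere, so $a$ is infeasible. The $r$-sos-refutable instances of~\cite{AH} are those for which $(1+|x|^2)^r(p_a-\epsilon)$ is sos for some $\epsilon>0$. The definition depends only on the span of a basis. It therefore also covers diagonally dominant certificates~\cite{AM}, and any number of rounds of Cholesky basis changes~\cite{AH} or column generation~\cite{ADH} inside $V$.

The \emph{psd rank} of a nonnegative matrix $M$ is the least $r$ for which $M(i,j)=\Tr(A_iB_j)$ with psd matrices $A_i,B_j$ of order $r$. Direct sums show that it is subadditive. Kronecker products show that it is submultiplicative under the entrywise product $\circ$.

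\begin{definition}
The \emph{rational psd rank} $\rrk(M)$ is the least $r$ such that $M\circ Y=Z$ for two matrices $Y,Z$ of psd rank at most $r$, with all entries of $Y$ positive. If $M$ has a negative entry, we set $\rrk(M)=\infty$.
\end{definition}

Taking $Y$ to be the all-ones matrix shows that $\rrk(M)$ is at most the psd rank of a nonzero $M$. Passing to a submatrix or multiplying by a positive scalar does not increase $\rrk$.

\subsection{Grigoriev's functional}

For a function $p$ on $\{\pm1\}^m$, let $\bar p$ be the univariate polynomial of degree at most $m$ whose value at each $s\in\{-m,-m+2,\ldots,m\}$ is the average of $p$ over $\{\ell(y)=s\}$. It is standard that $\deg\bar p\leq\deg p$. For real $s$, define
$$D_s(p):=\bar p(s).$$
The following properties are essentially known~\cite{Gri,BGP,FM}; see~\cite{KM} for the full spectrum when $s=0$.

\begin{lemma}\label{lem:D}
There are linear maps $R_s$, $s\in\R$, on the polynomials of degree at most $m/8$, which do not increase the degree, such that the following hold for $|s|\leq m/4$.
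\begin{enumerate}
\item[(a)] $|D_s(p)|\leq2^m\max_y|p(y)|$ for every $p$.
\item[(b)] $D_s((\ell-s)p)=0$ if $\deg p<m$.
\item[(c)] If $\deg p\leq e\leq m/8$, then $p=R_sp+(\ell-s)p'$, where $p'$ is linear in $p$ and has degree less than $e$. The remainder $R_sp$ is a polynomial in $s$ of degree at most $e$. If it vanishes for $e+1$ values of $s$, then $p=0$.
\item[(d)] If $\deg p\leq m/8$, then $D_s(p^2)=D_s((R_sp)^2)\geq2^{-m}\|R_sp\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[-m,m]$, the $i$th Lagrange polynomial of our $m+1$ equally spaced nodes is bounded by $\binom mi$. This gives (a). If $\deg p<m$, the polynomial associated with $(\ell-s)p$ is $u\mapsto(u-s)\bar p(u)$, which gives (b).

Call a multilinear polynomial harmonic if $\sum_j\partial_j$ annihilates it. On homogeneous multilinear polynomials, the degree-raising part of multiplication by $\ell$ is the adjoint of $\sum_j\partial_j$. So the top-degree part of $p$ is a harmonic polynomial plus a multiple of $\ell$, up to terms of lower degree. Induction on the degree gives a decomposition $p=\sum_{i\leq e}\ell^ih_i$, linear in $p$, with $h_i$ harmonic of degree at most $e-i$. Setting $R_sp:=\sum_is^ih_i$ proves (c).

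The equality in (d) follows from (b) and (c). For $k\leq m/2$, the spaces of homogeneous harmonic polynomials of degree $k$ are pairwise nonisomorphic irreducible representations of the symmetric group~\cite{BGP,FM}. As $D_s$ is permutation invariant, Schur's lemma shows that these spaces are orthogonal for the form $D_s(hh')$, and that $D_s(h^2)=c_k\|h\|^2$ on the $k$th one. Evaluating at $h=\prod_{i\leq k}(y_{2i-1}-y_{2i})$ and writing $u=(m+s)/2$, we get
$$c_k=4^k\prod_{i=0}^{k-1}\frac{(u-i)(m-u-i)}{(m-2i)(m-2i-1)}.$$
For $k\leq m/8$, each factor $u-i$ and $m-u-i$ is at least $m/4$. Hence $c_k\geq4^{-k}\geq2^{-m}$.
\end{proof}

\section{Ruling out small bases}\label{sec:core}

Fix an even integer $K$ and let $n=K^7$. A \emph{literal} is one of the $2n$ signed coordinate vectors in $\R^n$. A \emph{row} is a tuple $b=(b_1,\ldots,b_m)$ of literals. A \emph{column} is a tuple $x=(x_1,\ldots,x_m)$ of blocks $x_j\in\{\pm1\}^n$. A row selects one signed variable from each block:
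$$z(b,x):=(b_1^Tx_1,\ldots,b_m^Tx_m)\in\{\pm1\}^m.$$

\begin{theorem}\label{thm:core}
There are absolute constants $K$ and $m_0$ such that the following holds for $m\geq m_0$. Let $\mathcal B$ contain at least a $2^{-m}$ fraction of the rows, and let $\mathcal X$ contain at least half of the columns. Then for every function $\pi:\mathcal X\to[-m/8,m/8]$ and every $\epsilon>0$, the matrix
$$M(b,x)=\big(\ell(z(b,x))+\pi(x)\big)^2-\epsilon,\qquad b\in\mathcal B,\ x\in\mathcal X,$$
has $\rrk(M)>2^m$.
\end{theorem}

The arbitrary function $\pi$ is what will let us handle random weights in Section~\ref{sec:partition}.

The idea of the proof is as follows. A factorization gives vector-valued functions $F,G$ with $|F|^2=M|G|^2$ and $G$ nowhere zero. Suppose for a moment that, for a fixed $x$, these were low-degree polynomials in $z$. For every $s$ with $s^2<\epsilon$, Lemma~\ref{lem:D} would show that $G$ is divisible by $\ell+\pi(x)-s$. This would force $G=0$.

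In general $F$ and $G$ are not of this form. We represent them on random subcubes of columns by low-degree polynomials with coefficients depending on $x$, which we call lifts. We measure a lift by the size of its remainders. From the best lifts on a sample of subcubes, we then build a lift on a fresh subcube whose remainders are at most half as large. This is a contradiction, because the fresh subcube has the same distribution as the sampled ones. The argument only compares remainders with other remainders, so the size of $\epsilon$ plays no role.

\subsection{Averaging over random halves}\label{subsec:avg}

Let $\theta_1,\ldots,\theta_m:[K]\to\{\pm1\}$ be independent, each uniform among the functions of mean zero. For $\kappa\in[K]^m$, put $\theta(\kappa)=(\theta_j(\kappa_j))_j$. If $\kappa$ is uniform, then so is $\theta(\kappa)$. We write $\E[\,\cdot\mid y]$ for the average over those $\kappa$ with $\theta(\kappa)=y$. Inner products of functions of $\kappa$ are taken with respect to the uniform distribution. By symmetry, the covariance operator of $\theta_j$ is $1/(K-1)$ times the projection onto the space $H_j$ of mean-zero functions of $\kappa_j$.

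The first lemma makes conditional averages \emph{exactly} of low degree. Its proof multiplies by the parity function and counts dimensions, in the manner of Smolensky~\cite{Smo}. Exact rank arguments with a related purpose appear in Pitassi and Robere~\cite{PR}.

\begin{lemma}\label{lem:exact}
Let $\mathcal F$ be a space of functions on $[K]^m$, and suppose that $\eta:=(2^m(K-1)^{-d}\dim\mathcal F)^{1/2}\leq1/2$. With probability at least $1-\eta$ over $\theta$, there is a function $\beta:[K]^m\to\R$ such that
\begin{enumerate}
\item[(a)] $\E[\beta\mid y]=1$ for all $y$;
\item[(b)] $y\mapsto\E[\beta f\mid y]$ has degree at most $d$ for all $f\in\mathcal F$;
\item[(c)] $\E[\,|\beta-1|\mid y]\leq(2^{m+1}\eta)^{1/2}$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H=H_1\otimes\cdots\otimes H_m$ and $\chi=\theta_1\cdots\theta_m\in H$. Let $\mathcal Y$ be the span of the functions $f\prod_{j\notin T}h_j$ with $f\in\mathcal F$, $h_j\in H_j$ and $|T|>d$. Its dimension is at most $\eta^2(K-1)^m$. Let $\mathcal Y'$ be its orthogonal projection onto $H$. Write $\chi=\chi'+\chi''$ with $\chi'\in\mathcal Y'$ and $\chi''\perp\mathcal Y'$. Since $\chi''\in H$, we also have $\chi''\perp\mathcal Y$.

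The covariance of $\chi$ is $(K-1)^{-m}$ times the identity on $H$, so $u:=\|\chi'\|^2$ has mean at most $\eta^2$. With probability at least $1-\eta$ we have $u\leq\eta$. In that case, set $\beta=\chi\chi''/(1-u)$.

The coefficient of $y^T$ in $\E[\beta f\mid y]$ equals $\langle\chi'',f\prod_{j\notin T}\theta_j\rangle/(1-u)$. For $f\in\mathcal F$ and $|T|>d$ this is zero, which gives (b). For $f=1$ it is $1$ if $T=\emptyset$, and zero otherwise because $\chi''\in H$. This gives (a). Finally, $\E(\beta-1)^2=u/(1-u)\leq2\eta$, and (c) follows from Cauchy--Schwarz.
\end{proof}

The second lemma says that conditional averages of psd matrices are \emph{approximately} low-degree sums of squares. Approximation statements of this type drive the lower bounds in~\cite{LRS,KL,PP}. We include a short proof of the version that we need.

\begin{lemma}\label{lem:approx}
Let $Q(\kappa)$, $\kappa\in[K]^m$, be psd matrices with $\|Q(\kappa)\|_F\leq1$. For each $\theta$ there is a matrix polynomial $\Phi(y)$ of degree at most $d$, such that
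$$\E_\theta\max_y\big\|\E[Q\mid y]-\Phi(y)^T\Phi(y)\big\|_F\leq3^m(K-1)^{-d/4}.$$
\end{lemma}

\begin{proof}
For psd matrices $X,Y$ we have
\begin{equation}\label{eq:ando}
\|(X-Y)^2\|_F\leq\|X^2-Y^2\|_F,
\end{equation}
a special case of~\cite{Ando}. Indeed, if $v$ is a unit eigenvector of $X-Y$ with eigenvalue $u$, then $|v^T(X^2-Y^2)v|=|u|\,v^T(X+Y)v\geq u^2$.

Put $k=\sqrt{K-1}$. We construct psd matrices $G^{(j)}$, depending on $\theta_1,\ldots,\theta_j$ and $\kappa_{j+1},\ldots,\kappa_m$, with blocks indexed by subsets of $[j]$. They will have the property that averaging $Q$ over $\kappa_1,\ldots,\kappa_j$, subject to $\theta_i(\kappa_i)=y_i$ for $i\leq j$, gives
\begin{equation}\label{eq:gram}
\sum_{T,T'\subseteq[j]}k^{-(|T|+|T'|)/2}\,y^Ty^{T'}G^{(j)}_{T,T'}.
\end{equation}
Start with $G^{(0)}=Q$. Given $G=G^{(j-1)}$, let $G_\pm$ be its averages over the two sets $\{\theta_j(\kappa_j)=\pm1\}$. Put
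$$A_0=\tfrac12\big(G_+^{1/2}+G_-^{1/2}\big),\qquad A_1=\tfrac12\big(G_+^{1/2}-G_-^{1/2}\big),$$
so that $G_\pm=(A_0\pm A_1)^2$. Then $G^{(j)}:=[A_0,\sqrt kA_1]^T[A_0,\sqrt kA_1]$ has the required property. Using $A_0^2\preceq A_0^2+A_1^2=\E_{\kappa_j}G$ and (\ref{eq:ando}), we obtain
$$\|G^{(j)}\|_F=\|A_0^2+kA_1^2\|_F\leq\|\E_{\kappa_j}G\|_F+\tfrac k2\|\E_{\kappa_j}\theta_jG\|_F.$$
Now $\E_{\theta_j}\|\E_{\kappa_j}\theta_jG\|_F^2\leq k^{-2}\E_{\kappa_j}\|G\|_F^2$. So the root mean square of the Frobenius norm grows by a factor of at most $3/2$ in each step, and $\E\|G^{(m)}\|_F\leq(3/2)^m$.

For $j=m$, the terms of (\ref{eq:gram}) with $|T|,|T'|\leq d$ come from a principal submatrix of $G^{(m)}$, so their sum has the form $\Phi^T\Phi$ with $\deg\Phi\leq d$. By Cauchy--Schwarz, the other terms have total norm at most $k^{-d/2}2^m\|G^{(m)}\|_F$.
\end{proof}

\subsection{Random restrictions}\label{subsec:restr}

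Suppose that we are given a row $b$ and, for each $j\in[m]$, a list of literals. A \emph{hybrid of type $I\subseteq[m]$} is a row that agrees with $b$ on $I$ and takes its $j$th literal from the $j$th list for each $j\notin I$.

\begin{lemma}\label{lem:hybrid}
Let $\lambda$ map rows to $\R^\rho$. Choose a row $b$ and $m$ lists of $K$ literals, with all literals independent and uniform. Except with probability $\rho2^mK^{-t-1}$, we can write $\lambda(b)=\sum_i\nu_i\lambda(b^{(i)})$ with at most $\rho$ terms, where $|\nu_i|\leq1$ and each $b^{(i)}$ is a hybrid whose type has size at most $t$.
\end{lemma}

\begin{proof}
Adjoin $b_j$ to the $j$th list in position $0$. This gives an array of vectors $\lambda(\cdot)$ indexed by $\{0,\ldots,K\}^m$. Among the sets of positions whose vectors form a basis for the span of the array, pick uniformly one of maximum volume. By Cramer's rule, the coefficients of $\lambda(b)$ in this basis have absolute value at most $1$. By exchangeability, each position is picked with probability at most $\rho(K+1)^{-m}$. At most $2^m(K+1)^{m-t-1}$ positions have more than $t$ zero coordinates, and a union bound finishes the proof.
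\end{proof}

A \emph{restriction} $\sigma$ consists of functions $\theta_j$ as in Subsection~\ref{subsec:avg}, together with a list $\omega_{j,k}$ of $K^2$ literals for each $j\in[m]$ and $k\in[K]$. We write $x\in\sigma$ if every literal in $\omega_{j,k}$ has inner product $\theta_j(k)$ with $x_j$, for all $j$ and $k$. These columns form a subcube, possibly empty, in which at most $K^3$ variables of each block are fixed.

Let $\Prob_0$ be the distribution in which all literals and all $\theta_j$ are independent and uniform. Let $\Prob$ be the joint distribution of $(\sigma,x)$ in which $x$ is uniform and $\sigma$ is drawn from $\Prob_0$ conditioned on $x\in\sigma$. Since $\Prob_0(x\in\sigma)=2^{-mK^3}$ for every $x$, the conditional law of $x$ given $\sigma$ is uniform on the subcube. Given $x$, the variables underlying the literals of $\sigma$ are independent and uniform in their blocks.

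On nonempty restrictions, the density of $\Prob$ with respect to $\Prob_0$ is $2^J$, where $J$ counts the literals whose variable has already occurred. The second moment of this density under $\Prob_0$ is $\E_{\Prob}2^J\leq(1+K^3/n)^{mK^3}\leq2^m$. Hence, for any set $\mathcal E$ of restrictions,
\begin{equation}\label{eq:transfer}
\Prob(\mathcal E)\leq\big(2^m\,\Prob_0(\mathcal E)\big)^{1/2}.
\end{equation}

Next we choose weights under which no function in a given space is concentrated on a few columns of a subcube. This is a two-level variant of the scalings in~\cite{For,CLM}.

\begin{lemma}\label{lem:weights}
Let $W$ be a space of functions on columns, of dimension $D\geq1$, and let $\tau=2^{m+4}D$. There are weights $w(x),v(\sigma,x)\in[0,1]$ such that, with
$$\|g\|_\sigma^2:=\E_{x\in\sigma}\big[w(x)v(\sigma,x)|g(x)|^2\big],$$
the following hold:
\begin{enumerate}
\item[(a)] $w(x)v(\sigma,x)g(x)^2\leq\tau\|g\|_\sigma^2$ for all $g\in W$ and all $x\in\sigma$;
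\item[(b)] $\Prob(v(\sigma,x)<1\mid x)\leq2^{-m-1}$ for every $x$;
\item[(c)] $w(x)=1$ for at least $7/8$ of the columns.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the coordinates of $f(x)\in\R^D$ be a basis of $W$. For $\eta>0$, put $A_\sigma=\eta I+\E_{x\in\sigma}[wvff^T]$, and maximize
$$8D\,\E\log w(x)+\tau\,\E\log v(\sigma,x)-\E\log\det A_\sigma$$
over weights in $(0,1]$. The last term is bounded, so the maximum is attained. Let $h(\sigma,x)=wv\,f^TA_\sigma^{-1}f$, and note that $\E h\leq D$. Differentiating in $\log v(\sigma,x)$ shows that $h\leq\tau$, with equality where $v<1$. Differentiating in $\log w(x)$ shows that $\E[h\mid x]\leq8D$, with equality where $w<1$. Markov's inequality now gives (b) and (c). By Cauchy--Schwarz, $wv\,(u^Tf)^2\leq\tau\,u^TA_\sigma u$ for all $u\in\R^D$. Let $\eta\to0$ along a sequence on which the weights converge. Properties (b) and (c) persist, and we obtain (a).
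\end{proof}

Given restrictions $\sigma_1,\ldots,\sigma_L$, call $x$ a \emph{test column} if $x\in\sigma_l$ and $v(\sigma_l,x)=1$ for some $l$. Say that a nonempty restriction $\sigma$ is \emph{covered} if
\begin{equation}\label{eq:covered}
\|g\|_\sigma^2\leq2^{m+2}\max\{w(x)|g(x)|^2:\ x\in\sigma\text{ is a test column}\}
\end{equation}
for every vector-valued $g$ with coordinates in $W$. The maximum of the empty set is taken to be $0$.

\begin{lemma}\label{lem:cover}
Let $L=2^{4m}\tau^2D^2$, and draw $\sigma_1,\ldots,\sigma_L$ independently from $\Prob$. Each fixed nonempty $\sigma$ is covered except with probability $2D^2\exp(-2^{2m-5})$.
\end{lemma}

\begin{proof}
Call $\sigma_l$ and $\sigma$ disjoint if they fix disjoint sets of variables. In that case, define the quadratic form
$$Z_l(g)=\E_{x\in\sigma\cap\sigma_l}\big[\one\{v(\sigma_l,x)=1\}\,w(x)v(\sigma,x)g(x)^2\big]$$
on $W$, and otherwise let $Z_l=0$. For disjoint restrictions, the uniform law on $\sigma\cap\sigma_l$ has density $\Prob(\sigma_l\mid x)/\Prob(\sigma_l)$ with respect to the uniform law on $\sigma$. Therefore
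$$\E Z_l(g)=\E_{x\in\sigma}\Big[w(x)v(\sigma,x)g(x)^2\;\Prob\big(\sigma_l\text{ disjoint from }\sigma,\ v(\sigma_l,x)=1\mid x\big)\Big].$$
Given $x$, disjointness has probability at least $(1-K^3/n)^{mK^3}\geq2^{-m}$. So Lemma~\ref{lem:weights}(b) gives $\E Z_l(g)\geq2^{-m-1}\|g\|_\sigma^2$.

Take an orthonormal basis of $W$ modulo the null space of $\|\cdot\|_\sigma$. By Lemma~\ref{lem:weights}(a), the entries of $Z_l$ in this basis lie in $[-\tau,\tau]$. By Hoeffding's inequality, except with the stated probability, every entry of $\frac1L\sum_lZ_l$ is within $2^{-m-2}/D$ of its mean. Then $\frac1L\sum_lZ_l(g)\geq2^{-m-2}\|g\|^2_\sigma$ on $W$. Summing over the coordinates of a vector-valued $g$, and bounding averages by a maximum, gives (\ref{eq:covered}).
\end{proof}

\subsection{Pursuing a better lift}\label{subsec:proof}

We can now prove Theorem~\ref{thm:core}. Call a quantity \emph{moderate} if it is at most $2^{Cm}$, and \emph{negligible} if it is at most $2^{Cm}K^{-c'm}$, where $C,c'>0$ are absolute constants. In particular, these constants do not depend on $K$, on $\epsilon$, or on the factorization. We will choose $K$ large in terms of the finitely many such constants that occur, and then choose $m_0$ large. Set
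$$d=\lfloor m/32\rfloor,\qquad e=2d,\qquad t=\lfloor8m/\log_2K\rfloor.$$
Then $K^t\leq2^{8m}<K^{t+1}$, and $t\leq d$ for large $K$. Also $2e\leq m/8$ and $3e+1<m$.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Suppose that $r=\rrk(M)\leq2^m$.

\medskip\noindent\emph{Step 1: The identity.}
For psd matrices, $\Tr(A_bB_x)=\|A_b^{1/2}B_x^{1/2}\|_F^2$. So we have $|F|^2=M|G|^2$ on $\mathcal B\times\mathcal X$, where $F$ and $G$ take values in $\R^{r^2}$ and $G$ is nowhere zero. Put
$$U=(U',U''):=(F,\sqrt\epsilon\,G)\in\R^\rho,\qquad\rho=2r^2\leq2^{3m}.$$
Let $\lambda(b)\in\R^\rho$ list the entries of the two square roots attached to $b$. Let $V_0$ be the span of the entries of the two square roots attached to $x$, viewed as functions of $x$. Then $\dim V_0\leq\rho$, and every coordinate of $U$ has the form $\lambda(b)^Tf(x)$, where $f$ has coordinates in $V_0$. We extend $\lambda$ by zero outside $\mathcal B$, and we extend $\pi$ and the functions in $V_0$ by zero outside $\mathcal X$.

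Fix a set $S$ of $e+1$ numbers in $[0,\min(1,\sqrt\epsilon/2)]$. For $s\in S$, give $\R^\rho$ the inner product $\langle\cdot,\cdot\rangle_s$ whose squared norm is $|U|_s^2=|U'|^2+(1-s^2/\epsilon)|U''|^2$. This lies between $\frac34|U|^2$ and $|U|^2$. For all rows and columns,
\begin{equation}\label{eq:identity}
|U(b,x)|_s^2=\Big(\big(\ell(z(b,x))+\pi(x)\big)^2-s^2\Big)\,\frac{|U''(b,x)|^2}{\epsilon}.
\end{equation}

\medskip\noindent\emph{Step 2: Lifts and their cost.}
Let $W_0$ be spanned by the products of an element of $V_0$ with at most $t$ variables from distinct blocks. Let $W=\sum_{i=0}^e\pi^iW_0$. Then $D:=\dim W\leq(e+1)\rho2^mn^t$. This is moderate, because $n^t\leq2^{56m}$. Apply Lemmas~\ref{lem:weights} and~\ref{lem:cover} to $W$, and put $\delta=2^{-3m}/L$. The numbers $\tau$, $L$ and $1/\delta$ are all moderate.

A \emph{lift} of the row $b$ on $\sigma$ is an $\R^\rho$-valued polynomial $P(y,x)$, of degree at most $e$ in $y$ and with coefficients in $W_0$, such that
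$$P(z(b,x),x)=U(b,x)\qquad\text{for all }x\in\sigma.$$
One example is $P(y,x)=U(b,x)$. Let $\Rem P(x)$ be the vector listing all coefficients of the remainders $R_{s-\pi(x)}P(\cdot,x)$ for $s\in S$. By Lemma~\ref{lem:D}(c), the coordinates of $\Rem P$ lie in $W$. Define
$$\cost(b,\sigma):=\min\{\|\Rem P\|_\sigma:\ P\text{ is a lift of }b\text{ on }\sigma\}.$$
This is a least squares problem, so the minimum is attained. For $b\in\mathcal B$, let $\alpha(b)$ be the least number such that
$$\Prob\big(\cost(b,\sigma)>\alpha(b)\big)\leq\delta.$$

We claim that $\alpha(b)>0$. By Lemma~\ref{lem:weights}(b,c), with probability at least $3/16$ the subcube $\sigma$ contains a column $x\in\mathcal X$ with $w(x)=v(\sigma,x)=1$. A lift of cost zero on such a $\sigma$ would have $\Rem P(x)=0$. By Lemma~\ref{lem:D}(c) we would get $P(\cdot,x)=0$ and hence $U(b,x)=0$, contradicting $G(b,x)\neq0$.

To finish the proof, it suffices to find a row $b^*\in\mathcal B$ with
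\begin{equation}\label{eq:goal}
\Prob\big(\cost(b^*,\sigma)>\alpha(b^*)/2\big)\leq\delta,
\end{equation}
as this contradicts the minimality of $\alpha(b^*)$.

\medskip\noindent\emph{Step 3: Fixing a sample of lifts.}
Draw $\sigma_1,\ldots,\sigma_L$ from $\Prob$. Let $\mathcal B_0$ consist of the rows $b\in\mathcal B$ with $\cost(b,\sigma_l)\leq\alpha(b)$ for all $l$. The expected fraction of rows lying in $\mathcal B\setminus\mathcal B_0$ is at most $L\delta=2^{-3m}$. By Lemma~\ref{lem:cover}, the expected $\Prob$-measure of the uncovered restrictions is at most $\delta/8$ for large $m$. By Markov's inequality, we can fix the sample so that $\mathcal B_0$ contains at least a $2^{-m}-4\cdot2^{-3m}$ fraction of the rows and
\begin{equation}\label{eq:uncovered}
\Prob(\sigma\text{ is not covered})\leq\delta/2.
\end{equation}

Divide $\lambda(b)$ by $\alpha(b)$ for $b\in\mathcal B_0$, and set $\lambda(b)=0$ for all other rows. This rescales each row of $U$ and preserves (\ref{eq:identity}). From now on, $\alpha=1$ on $\mathcal B_0$. Every row $b$ has a lift $P_{l,b}$ on $\sigma_l$ with $\|\Rem P_{l,b}\|_{\sigma_l}\leq1$; outside $\mathcal B_0$ we take the zero lift.

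We record these lifts in two ways. First, consider the following functions of $b$: the constant $1$, the coordinates of $\lambda(b)$, and the coefficients of all the $P_{l,b}$ with respect to the monomials in $y$ and a basis of $W_0$. Let $\mathcal H$ be the span of all products of two such functions. Its dimension is moderate.

Second, for each $l$, expand every coordinate of $\Rem P_{l,b}$ in an orthonormal basis of $W$ modulo the null space of $\|\cdot\|_{\sigma_l}$. Let $\psi(b)$ list all the resulting coefficients, for all $l$. Then $|\psi(b)|^2\leq L$.

\medskip\noindent\emph{Step 4: A new lift.}
The failure probability in Lemma~\ref{lem:hybrid} for the rescaled $\lambda$ is at most $2^{-4m}$. So for all but a $2^{-3m}$ fraction of rows, the failure probability conditional on the row is at most $2^{-m}$. Fix such a row $b^*\in\mathcal B_0$.

Draw $\sigma$ from $\Prob_0$, starting with its lists. For $\kappa\in[K]^m$, cutting each of $\omega_{1,\kappa_1},\ldots,\omega_{m,\kappa_m}$ into $K$ lists of length $K$ gives $K$ independent trials of Lemma~\ref{lem:hybrid}. So, except with the negligible probability $K^m2^{-mK}$, every $\kappa$ admits a representation
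\begin{equation}\label{eq:interp}
\lambda(b^*)=\sum_i\nu_{\kappa,i}\,\lambda(b_{\kappa,i}),\qquad|\nu_{\kappa,i}|\leq1,
\end{equation}
with at most $\rho$ terms. Here $b_{\kappa,i}$ is a hybrid of $b^*$ with the lists $\omega_{j,\kappa_j}$, and its type $I_{\kappa,i}$ has size at most $t$. Fix these representations. For $|I|\leq t$ and a function $f$ on rows, define
$$\Gamma_If(\kappa)=\sum_{i:\,I_{\kappa,i}=I}\nu_{\kappa,i}f(b_{\kappa,i}),\qquad
\Gamma_I^+f(\kappa)=\sum_{i:\,I_{\kappa,i}=I}|\nu_{\kappa,i}|f(b_{\kappa,i}),$$
$$Q_I(\kappa)=\sum_{i:\,I_{\kappa,i}=I}|\nu_{\kappa,i}|\,\zeta_{\kappa,i}\zeta_{\kappa,i}^T,\qquad
\zeta_{\kappa,i}=\big(\psi(b_{\kappa,i}),\operatorname{sign}\nu_{\kappa,i}\big).$$
The matrices $Q_I(\kappa)$ are psd and have Frobenius norm at most $\rho(L+1)$.

None of these objects depends on $\theta$, which we now draw. Apply Lemma~\ref{lem:exact} to the span of all $\Gamma_If$ and $\Gamma_I^+f$ with $f\in\mathcal H$. This span has moderate dimension, so $\eta$ is negligible. Also apply Lemma~\ref{lem:approx} and Markov's inequality to each $Q_I$. Except with negligible probability, we obtain a function $\beta$ as in Lemma~\ref{lem:exact} and matrix polynomials $\Phi_I$ of degree at most $d$ such that
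\begin{equation}\label{eq:nearsos}
\big\|\E[\beta Q_I\mid y]-\Phi_I(y)^T\Phi_I(y)\big\|_F\leq\xi\qquad\text{for all }I,y,
\end{equation}
where $\xi\in(0,1]$ is negligible. We used Lemma~\ref{lem:exact}(c) to insert the factor $\beta$.

Call $\sigma$ \emph{good} if it is covered and all these constructions succeed. By (\ref{eq:transfer}) and (\ref{eq:uncovered}), for $K$ large enough $\sigma$ is good with $\Prob$-probability at least $1-\delta$. Fix a good $\sigma$. It remains to show that $\cost(b^*,\sigma)\leq1/2$.

For a function $f(y;b)$, possibly vector-valued, define
$$\gamma_I(f)(y)=\E[\beta\,\Gamma_If(y;\cdot)\mid y],\qquad\gamma_I^+(f)(y)=\E[\beta\,\Gamma_I^+f(y;\cdot)\mid y],$$
and let
$$\one_I(y,x)=\prod_{j\in I}\frac{1+y_jz_j(b^*,x)}2.$$
The maps $\gamma_I$ and $\gamma_I^+$ are linear and commute with multiplication by functions of $y$. They have two further properties.
\begin{enumerate}
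\item[(i)] If the coefficients of $f$ as a polynomial in $y$ lie in $\mathcal H$, then $\gamma_I(f)$ and $\gamma_I^+(f)$ have degree at most $\deg f+d$.
\item[(ii)] For $x\in\sigma$, the functions $\one_I(\cdot,x)\gamma_I(f)$ and $\one_I(\cdot,x)\gamma_I^+(f)$ depend on $f$ only through the values $f(z(b,x);b)$.
\end{enumerate}
Property (i) follows from Lemma~\ref{lem:exact}(b). For (ii), suppose that $\one_I(y,x)=1$, $\theta(\kappa)=y$ and $I_{\kappa,i}=I$. For $j\in I$ we have $z_j(b_{\kappa,i},x)=z_j(b^*,x)=y_j$. For $j\notin I$ we have $z_j(b_{\kappa,i},x)=\theta_j(\kappa_j)=y_j$, since $x\in\sigma$. So $f(y;b)$ is only ever evaluated at rows with $z(b,x)=y$.

Our new lift is
$$P(y,x):=\sum_{|I|\leq t}\one_I(y,x)\,\gamma_I\big(U(\cdot,x)\big)(y).$$
By (i), it has degree at most $t+d\leq e$, and its coefficients lie in $W_0$. At $y=z(b^*,x)$ every $\one_I$ equals $1$, so (\ref{eq:interp}) and Lemma~\ref{lem:exact}(a) give $P(y,x)=U(b^*,x)$. Thus $P$ is a lift of $b^*$ on $\sigma$.

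\medskip\noindent\emph{Step 5: The cost of the new lift.}
Fix $s\in S$ and a test column $x\in\sigma$, say with $x\in\sigma_l$ and $v(\sigma_l,x)=1$. Note that $|s-\pi(x)|\leq m/4$. We abbreviate
$$\mathcal D=D_{s-\pi(x)},\qquad R=R_{s-\pi(x)},\qquad\tilde\ell=\ell+\pi(x)-s,\qquad\tilde P=\sqrt{w(x)}\,P(\cdot,x),$$
and drop $x$ from $\one_I$. We will show that $\|R\tilde P\|$ is negligible.

Divide the sampled lifts by $\tilde\ell$ as in Lemma~\ref{lem:D}(c):
$$p(y;b):=\sqrt{w(x)}\,P_{l,b}(y,x)=E(y;b)+\tilde\ell(y)\,C(y;b),\qquad E=Rp.$$
The coefficients of $p$, $E$ and $C$, and their pairwise products, lie in $\mathcal H$. By Lemma~\ref{lem:weights}(a) for $\sigma_l$, we can write $E(y;b)=A(y)\psi(b)$, where $A$ is a matrix polynomial of degree at most $e$ whose values have operator norm at most $(2^m\tau)^{1/2}$. We make no claim about the size of $C$.

Since $x\in\sigma_l$, we have $p(z(b,x);b)=\sqrt{w(x)}\,U(b,x)$ for every row. Property (ii) therefore gives
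\begin{equation}\label{eq:split}
\tilde P=\sum_I\one_I\gamma_I(E)+\tilde\ell\sum_I\one_I\gamma_I(C).
\end{equation}
Let $p''$ denote the last $r^2$ coordinates of $p$. By (\ref{eq:identity}), at $y=z(b,x)$ we have $|E|_s^2=\tilde\ell H$, where
$$H:=(\tilde\ell+2s)\frac{|p''|^2}\epsilon-2\langle p,C\rangle_s+\tilde\ell\,|C|_s^2.$$
The polynomial $H$ has degree at most $2e+1$ and coefficients in $\mathcal H$. By (ii), $\one_I\gamma_I^+(|E|_s^2)=\tilde\ell\,\one_I\gamma_I^+(H)$. By (i), $\one_I\gamma_I^+(H)$ has degree at most $3e+1<m$. Lemma~\ref{lem:D}(b) now yields
\begin{equation}\label{eq:vanish}
\mathcal D\big(\one_I\gamma_I^+(|E|_s^2)\big)=0.
\end{equation}

We may assume that $R\tilde P\neq0$. Put $h=R\tilde P/\|R\tilde P\|$. By Lemma~\ref{lem:D}(b,c,d), property (i) and (\ref{eq:split}),
\begin{equation}\label{eq:lower}
\tfrac34\,2^{-m}\|R\tilde P\|\leq\mathcal D\big(\langle h,\tilde P\rangle_s\big)=\sum_I\mathcal D\big(\one_I\langle h,\gamma_I(E)\rangle_s\big).
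\end{equation}
We bound each term on the right by an approximate Cauchy--Schwarz argument. Let $J_s$ be the diagonal matrix of the inner product $\langle\cdot,\cdot\rangle_s$, and let
$$\Psi(y):=J_s^{1/2}\,\big[A(y),\,-\sqrt\xi\,h(y)\big].$$
This matrix polynomial has $\rho$ rows and degree at most $e$, and its values have moderate Frobenius norm. Expanding the definition of $Q_I$, we find
\begin{equation}\label{eq:expand}
\Tr\big(\Psi\,\E[\beta Q_I\mid y]\,\Psi^T\big)=\gamma_I^+(|E|_s^2)-2\sqrt\xi\,\langle h,\gamma_I(E)\rangle_s+\xi\,|h|_s^2\,\gamma_I^+(1).
\end{equation}
Multiply (\ref{eq:expand}) by $\one_I=\one_I^2$ and apply $\mathcal D$.

On the left, (\ref{eq:nearsos}) shows that we are applying $\mathcal D$ to $\|\one_I\Phi_I\Psi^T\|_F^2$, up to a pointwise error of $\xi$ times a moderate factor. This function is a sum of squares of polynomials of degree at most $t+d+e\leq m/8$. By Lemma~\ref{lem:D}(a,d), the result is at least $-\xi$ times a moderate factor.

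On the right, the first term contributes zero by (\ref{eq:vanish}). The last contributes at most $\xi$ times a moderate factor, because $|h|_s^2\leq2^m$ and $|\gamma_I^+(1)|\leq\rho\,\E[\,|\beta|\mid y]$ is moderate.

It follows that $\mathcal D(\one_I\langle h,\gamma_I(E)\rangle_s)$ is at most $\sqrt\xi$ times a moderate factor. There are at most $2^m$ sets $I$, so (\ref{eq:lower}) shows that $\|R\tilde P\|$ is negligible.

This bound holds for every $s\in S$ and every test column $x\in\sigma$. Hence $w(x)|\Rem P(x)|^2$ is negligible at all such columns. As $\sigma$ is covered, (\ref{eq:covered}) shows that $\|\Rem P\|_\sigma$ is negligible, and so at most $1/2$ for $K$ large enough. This proves (\ref{eq:goal}) and the theorem.
\end{proof}

\begin{remark}
The quotient $C$ and the polynomial $H$ in Step 5 can be arbitrarily large compared with the remainder $E$ as $\epsilon\to0$. They must therefore cancel exactly, which is the purpose of Lemma~\ref{lem:exact}. The approximation in Lemma~\ref{lem:approx} is applied only to the remainders, which have been normalized. The sample in Step 3 is needed because Lemma~\ref{lem:exact} can handle only a space of moderate dimension that is chosen before $\theta$.
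\end{remark}

\section{Matchings and cuts}\label{sec:cuts}

Before returning to partition, we show that division can save an exponential factor, so that lower bounds on psd rank do not carry over to rational psd rank. Many slack matrices count the elements that two sets have in common, for instance the constraints of an unsatisfiable system that an assignment violates. With a shift of at most one, such matrices always have a cheap denominator.

\begin{proposition}\label{prop:count}
Let $S_i$ and $T_j$ be subsets of a set of size $k$, with $Y(i,j):=|S_i\cap T_j|\geq1$ for all $i,j$. For $0<\epsilon\leq1$, the matrix with entries $Y(i,j)-\epsilon$ has rational psd rank at most $k^2$.
\end{proposition}

\begin{proof}
Write $Y=\sum_uY_u$, where $Y_u(i,j)=\one\{u\in S_i\}\one\{u\in T_j\}$. Then
$$(Y-\epsilon)\circ Y=\sum_{u\neq u'}Y_u\circ Y_{u'}+(1-\epsilon)\sum_uY_u,$$
which is a sum of $k^2$ nonnegative matrices of rank at most one.
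\end{proof}

The slack of a perfect matching in an odd-set inequality is the number of its edges leaving the odd set, minus one. For the complete graph on $N$ nodes, with $N$ even, these slacks form a matrix of rational psd rank at most $N^4$, while its psd rank is $2^{\Omega(N)}$~\cite{OAI}.

Cuts behave differently. The cut polytope is the convex hull of the matrices $xx^T$ with $x\in\{\pm1\}^N$. The inequalities $(\sum_{i\in T}x_i)^2\geq1$, for sets $T$ of odd size at least $3$, define facets of it~\cite{BM}.

\begin{theorem}
The slack matrix of the cut polytope on $N$ nodes has rational psd rank $2^{\Omega(N)}$.
\end{theorem}

\begin{proof}
Let $m$ be the largest odd integer with $2nm\leq N$. Assign a node to each pair consisting of a block $j\in[m]$ and a literal $u$. A column $x$ defines a cut by giving this node the sign $u^Tx_j$, and giving all unassigned nodes the sign $+1$. A row $b$ defines the odd set $\{(j,b_j):j\in[m]\}$. The corresponding slack is $\ell(z(b,x))^2-1$. Apply Theorem~\ref{thm:core} with $\pi=0$ and $\epsilon=1$.
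\end{proof}

\section{Partition}\label{sec:partition}

We now consider instances drawn uniformly from $[B]^N$. About half of them have an odd sum. A random instance is feasible with probability at most $2^N/B$, so for $B\geq4^N$ almost all are infeasible. Throughout this section, $n=K^7$ is the constant from Theorem~\ref{thm:core}, and $c:=1/(20n)$.

\begin{theorem}\label{thm:random}
There is an absolute constant $N_0$ such that the following holds for all $N\geq N_0$, $B\geq2$ and $\epsilon>0$. If $\mathcal A\subseteq[B]^N$ contains more than a $2^{-cN}$ fraction of all instances, then the matrix
$$\big((a^Tx)^2-\epsilon\big)_{a\in\mathcal A,\ x\in\{\pm1\}^N}$$
has rational psd rank greater than $2^{2cN}$.
\end{theorem}

\begin{proof}
Let $\Delta=\lfloor B/2\rfloor$ and $m=\lfloor N/(8n)\rfloor$. Call an index $i$ \emph{low} if $a_i\leq\Delta$, and \emph{high} if $\Delta<a_i\leq2\Delta$. For uniform $a$, each of these has probability at least $1/3$. Call $a$ \emph{typical} if it has at least $N/4$ indices of each kind. By Hoeffding's inequality, this fails with probability at most $2\exp(-N/72)$. So for large $N$, the probability that $a$ is typical and lies in $\mathcal A$ is at least $2^{-m}$.

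Given a typical $a$, consider the injections $\phi$ from pairs $(j,u)$, with $j\in[m]$ and $u$ a literal, into $[N]$. Call $\phi$ admissible if, for each $j$, exactly one literal $b_j$ is sent to a high index and the other $2n-1$ are sent to low indices. Admissible injections exist because $2nm\leq N/4$. Choose one uniformly. It determines a row $b=(b_1,\ldots,b_m)$. Let $a^0$ be obtained from $a$ by subtracting $\Delta$ at the $m$ indices $\phi(j,b_j)$.

Now condition on $(\phi,a^0)$. Every row $b$ gives back an instance $a(b)$, by adding $\Delta$ to $a^0$ at the indices $\phi(j,b_j)$. All these instances have the same numbers of low and high indices, and hence the same number of admissible injections. So $b$ is conditionally uniform. By averaging, we can fix $(\phi,a^0)$ so that $\mathcal B:=\{b:a(b)\in\mathcal A\}$ contains at least a $2^{-m}$ fraction of the rows.

To a column $x$ we associate a vector $\hat x\in\{\pm1\}^N$ with $\hat x_{\phi(j,u)}=u^Tx_j$. The signs outside the image of $\phi$ are fixed greedily, independently of $x$, so that these coordinates contribute at most $B\leq3\Delta$ in absolute value to $(a^0)^T\hat x$. Then
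$$a(b)^T\hat x=\Delta\big(\ell(z(b,x))+\pi(x)\big),\qquad\pi(x):=(a^0)^T\hat x/\Delta.$$
The function $\pi$ is affine in the $nm$ variables of $x$. Its constant term has absolute value at most $3$. Each other coefficient is a difference of two numbers in $(0,1]$. Thus $\E\pi^2\leq9+nm$, and for large $m$ the set $\mathcal X:=\{x:|\pi(x)|\leq m/8\}$ contains at least half of the columns.

After division by $\Delta^2$, the submatrix indexed by $a(b)$ and $\hat x$, for $b\in\mathcal B$ and $x\in\mathcal X$, has the form in Theorem~\ref{thm:core}. Its rational psd rank exceeds $2^m\geq2^{2cN}$.
\end{proof}

To pass from matrices to polynomial identities, we must allow for a denominator that vanishes at points of the hypercube. A small translation takes care of this.

\begin{theorem}\label{thm:main}
For all sufficiently large $N$, every $B\geq2$, and every space $V$ of polynomials with $\dim V\leq2^{cN}$, at most a $2^{-cN}$ fraction of the instances in $[B]^N$ are refutable in $V$.
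\end{theorem}

\begin{proof}
Let $\mathcal A$ be the set of refutable instances, with certificates $q_a(p_a-\epsilon_a)=q_a'$. We may replace every $\epsilon_a$ by $\epsilon:=\min_a\epsilon_a$, by adding $(\epsilon_a-\epsilon)q_a$ to $q_a'$. The $q_a$ are finitely many nonzero polynomials. So there is an arbitrarily small $u\in\R^N$ such that $Y(a,x):=q_a(x+u)>0$ for all $a\in\mathcal A$ and $x\in\{\pm1\}^N$. We take $u$ small enough that, for all these $a$ and $x$,
$$2(a^Tu)^2\leq\frac\epsilon4,\qquad f(x):=\sum_i\big((x_i+u_i)^2-1\big)^2\leq\frac\epsilon4.$$
From (\ref{eq:pa}) we have the identity
$$2(a^Tx)^2-\frac\epsilon2=\big(p_a(x+u)-\epsilon\big)+\big(a^T(x-u)\big)^2+\Big(\frac\epsilon4-2(a^Tu)^2\Big)+\Big(\frac\epsilon4-f(x)\Big).$$
As matrices in $(a,x)$, the last three terms have psd rank at most $N$, $1$ and $1$. Multiply the identity entrywise by $Y$. The first term on the right becomes $q_a'(x+u)$. Both this matrix and $Y$ have psd rank at most $\dim V$. Hence the matrix $(a^Tx)^2-\epsilon/4$ has rational psd rank at most $(N+3)\dim V\leq2^{2cN}$. Theorem~\ref{thm:random} now bounds the size of $\mathcal A$.
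\end{proof}

The case without a denominator can be stated in terms of relaxations. A \emph{semidefinite relaxation of the cut polytope of size $r$} is a set $\mathcal K$ of symmetric $N\times N$ matrices that contains $xx^T$ for all $x\in\{\pm1\}^N$ and is an affine image of an affine slice of the cone of $r\times r$ psd matrices. It refutes $a$ if $\inf_{X\in\mathcal K}a^TXa>0$.

\begin{corollary}
For all sufficiently large $N$ and every $B\geq2$, a semidefinite relaxation of the cut polytope of size at most $2^{cN}$ refutes at most a $2^{-cN}$ fraction of the instances in $[B]^N$.
\end{corollary}

\begin{proof}
By the factorization theorem (see~\cite{GPT} and~\cite[Theorem 2.4]{PP}), if finitely many affine functions are nonnegative on $\mathcal K$, then their values at the points $xx^T$ form a matrix of psd rank at most $r+1$. Apply this to the functions $X\mapsto a^TXa-\epsilon$, where $a$ ranges over the refuted instances and $\epsilon>0$ is small enough. Then use Theorem~\ref{thm:random}.
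\end{proof}

\subsection{What the monomial basis achieves}\label{subsec:upper}

Up to the constant in the exponent, Theorem~\ref{thm:main} says that monomials cannot be improved upon. Indeed, the next proposition refutes every infeasible instance using the polynomials of degree at most $\lceil N/2\rceil$, a space of dimension at most $2^{2N}$. It also gives the exact answer to the second open problem of~\cite{AH}, in agreement with the values reported there for $N=3,5,7$. Both halves are short deductions from known results about the hypercube.

\begin{proposition}
Let $N\geq3$ and $r=\lceil N/2\rceil-2$. Every infeasible instance with $N$ weights is $r$-sos-refutable. For odd $N$, the all-ones instance is not $r'$-sos-refutable for any $r'<r=(N-3)/2$.
\end{proposition}

\begin{proof}
Write $f\preceq g$ if $g-f$ is sos, and let $C$ denote positive constants that may change from line to line. Put $q=(1+|x|^2)^r$, which is a positive combination of the squares of all monomials of degree at most $r$. Let $\Omega$ be the sum of the squares of all monomials of degree at most $r+2$.

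A polynomial $f$ of degree at most $2r+4$ that vanishes on $\{\pm1\}^N$ is a linear combination of terms $(x_i^2-1)\mu\mu'$, with monomials $\mu,\mu'$ of degrees at most $r$ and $r+2$. We have $(x_i^2-1)^2\mu^2\preceq Cqp_a$. Completing squares, we obtain for every $\eta>0$ a constant $C$ with
\begin{equation}\label{eq:absorb}
f\preceq\eta\,\Omega+Cqp_a.
\end{equation}
Since $\Omega$ is constant on the hypercube, (\ref{eq:absorb}) with $\eta=1/2$ gives $\Omega\preceq C(1+qp_a)$.

Fawzi, Saunderson and Parrilo~\cite{FSP} proved that a quadratic form that is nonnegative on $\{\pm1\}^N$ agrees there with a sum of squares of polynomials of degree at most $\lceil N/2\rceil$. For infeasible $a$, this applies to $(a^Tx)^2-|x|^2/N$. So $1+g-(a^Tx)^2$ vanishes on the hypercube for some sos polynomial $g$ of degree at most $2r+4$. By (\ref{eq:absorb}) with $\eta$ small enough,
$$1\preceq(a^Tx)^2+\eta\,\Omega+Cqp_a\preceq\tfrac12+Cqp_a.$$
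Hence $1\preceq Cqp_a$, and then $q\preceq C\Omega\preceq Cqp_a$. This says that $q(p_a-\epsilon)$ is sos for some $\epsilon>0$.

For the second claim, restrict an $r'$-sos refutation to the hypercube, where $1+|x|^2$ is constant. This writes $(\sum_ix_i)^2-\epsilon$ as a sum of squares of polynomials of degree at most $r'+2\leq(N-1)/2$. Grigoriev~\cite{Gri} and Laurent~\cite{Lau} constructed a linear functional that is nonnegative on all such squares, equals $1$ at the constant $1$, and vanishes at $(\sum_ix_i)^2$. Applying it gives $-\epsilon\geq0$, a contradiction.
\end{proof}

\subsection{Open problems}

Our constant $c$ is extremely small, and we have made no attempt to optimize it.

\paragraph{Open Problem 1} Determine the exponential growth rate of the least dimension of a space in which all partition instances with $N$ weights and an odd sum are refutable.

\medskip
Definition~\ref{def:refute} uses one denominator per instance, since this is the form that an SDP can search for. A sum of $k$ quotients from $V$ can be put over a common denominator in a space of dimension at most $(\dim V)^k$. So Theorem~\ref{thm:main} extends to such sums when $k\log_2\dim V\leq cN$, but says nothing beyond that range.

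\paragraph{Open Problem 2} Is there a space $V$ of dimension polynomial in $N$ such that, for every instance $a$ with an odd sum, some $p_a-\epsilon$ with $\epsilon>0$ is a sum of polynomially many quotients of sums of squares from $V$?

\end{document}
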